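# Rate-Optimal Adaptive Randomization in Network Data under Random Arrivals and Bounded Accidental Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study experiments with network-correlated outcomes in which a known number of subjects arrive in uniformly random order and must be treated when only the subnetwork of current subjects is visible. We construct one design whose expected squared imbalance, on every network, is at most a universal constant times an explicit quantity $\Psi$, the integrated sum of squared ridge leverage scores. Its accidental bias, averaged over the arrival order within stages, is bounded. Conversely, suppose that the subjects are sampled from an arbitrary population of at least twice their number. Then no sequential design with bounded accidental bias improves on $\mathbb E\Psi$ by more than a constant factor and an additive average degree, even if it knows the population network. This determines, within that class of designs, the optimal order of the mean squared error of the usual difference estimator for every such binary network model. The upper bound matches the offline guarantee of the Gram–Schmidt Walk up to a constant, and it gives error $O(n^{-1/d})$ on all networks of VC dimension $d\ge2$. For designs with unrestricted accidental bias we prove a weaker lower bound, in terms of graph energy.

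## 1. Introduction

Adaptive randomization uses the subjects already enrolled in an experiment to keep its treatment groups comparable. Efron [9] introduced the biased coin for this purpose. He also introduced *accidental bias*, the largest eigenvalue of the covariance matrix of the assignments, which measures how much an omitted variable can harm a design.

When connected subjects share hidden covariates, the object to be balanced is the network. Basse and Airoldi [6] studied this problem for a network known in advance. Zhou, Li and Hu [20] posed the sequential version, in which only the connections among current subjects are visible. They proved that a pairwise biased coin improves on random assignment by a constant factor for Erdős–Rényi graphs and Gaussian matrices. Their simulations on block models and on random samples of real networks lie outside that theory. Later work incorporates observed covariates [19] or clusters [15]. Two basic questions remain. How much can sequential assignment gain on a given network, and can one design obtain this gain without knowing the network model?

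Results on vector balancing do not answer these questions. The Gram–Schmidt Walk design [11] needs all covariates in advance. Online methods [2, 3, 5, 14, 18] see the whole vector of a unit on its arrival, and their guarantees are in terms of norm bounds or hereditary discrepancy. In a growing network, part of every subject's vector is still concealed, and each arrival creates a new coordinate that must also be balanced.

This paper answers both questions up to constant factors, for random arrivals and designs with bounded accidental bias. For a symmetric $n\times n$ matrix $A$, define

$$
h_j(\lambda)=\big[A^2(A^2+\lambda)^{-1}\big]_{jj},\qquad \Psi(A)=\int_0^\infty\sum_{j=1}^n h_j(\lambda)^2\,d\lambda. \tag{1.1}
$$

The numbers $h_j(\lambda)$ are the ridge leverage scores [1] of the subjects. Our design has expected squared imbalance at most $C\Psi(A)$ on every network with random arrivals. If the subjects are sampled from a population of size at least $2n$, a lower bound of order $\mathbb E\Psi(A)$ holds for all sequential designs with bounded accidental bias, up to an additive average degree. The lower bound is valid model by model. It covers block models, geometric graphs, sparse or dense graphons, and samples from a fixed real network.

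The design lets each group of subjects cancel the imbalance left by the preceding group. It borrows two ideas: solving an offline problem afresh at each random arrival [13], and iterated truncation [16]. The analysis uses the Birman–Schwinger counting principle and the comparison of bounded multiplicative systems with independent signs [12]. The symmetry of $A$ is what allows the observed rows to control the concealed ones.

Section 2 describes the model and the procedure, and Section 3 states the main results. Section 4 considers unrestricted designs. Examples are given in Section 5, conclusions in Section 6, and proofs in Section 7.

We write $a_j$ for the $j$-th column of $A$, $A_J$ for the columns in a set $J$, and $A_{J*}$ for the rows in $J$. Vectors indexed by a subset are padded with zeros. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the nuclear norm is $\|\cdot\|_*$. The identity matrix is $\mathbf I$, and $H_+$ is the positive part of a symmetric matrix $H$. The letters $c,C$ denote positive universal constants.

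## 2. Model Assumptions

Let $A$ be a real symmetric matrix on $n\ge4$ subjects. We call the network *binary* if its entries lie in $\{0,1\}$. Let $T\in\{0,1\}^n$ be the treatment vector and put $x=\mathbf 1-2T$. As in [20], the outcomes are

$$
X_i=\mu_0(1-T_i)+\mu_1T_i+A_{i*}Z+\varepsilon_i,\qquad Z\sim\mathcal N(0,\sigma_Z^2\mathbf I),\quad \varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2\mathbf I),
$$

where $Z$, $\varepsilon$ and $(A,T)$ are independent. The estimator $W=\frac2n\sum_ix_iX_i$ of $\mu_0-\mu_1$ has mean squared error

$$
\operatorname{MSE}(W)=\frac{4\sigma_Z^2}{n^2}\,\mathbb E I_n^2+\frac{4\sigma_\varepsilon^2}{n}+\frac{(\mu_0+\mu_1)^2}{n^2}\,\mathbb E(\mathbf 1^\top x)^2, \tag{2.1}
$$

where $I_n=\|Ax\|$ is the *imbalance measurement*.

The subjects arrive in uniformly random order, and $n$ is known. A sequential design assigns each subject on arrival, using the submatrix of the subjects seen so far.

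We divide the experiment into stages that halve in length. Let $L=\lfloor\log_2n\rfloor-1$. Stage $0$ consists of the first $n-2^L+1$ arrivals. For $1\le\ell\le L$, stage $\ell$ consists of the next $2^{L-\ell}$ arrivals. Let $S_\ell$ be the set of subjects in stage $\ell$, and let $\mathcal S=(S_0,\dots,S_L)$. Note that $|S_0|>n/2$ and $|S_{\ell-1}|\le6|S_\ell|$. A design has *accidental bias at most $\kappa$* if

$$
\mathbb E[xx^\top\mid A,\mathcal S]\preceq\kappa\mathbf I. \tag{2.2}
$$

**Remark 1 (Accidental bias).** Under (2.2), an omitted variable $u$ satisfies $\mathbb E(u^\top x)^2\le\kappa\,\mathbb E\|u\|^2$, even if it depends on the network and on the stages in which subjects arrive. In particular, the last term of (2.1) is $O(\kappa/n)$, so we do not force the groups to have equal sizes. Condition (2.2) averages over the order within stages. It holds for any centered design whose accidental bias in Efron's sense is at most $\kappa$ for every network and every order.

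Our procedure uses only the rows $V=A_{S_0*}$. For sets of subjects $J,J'$ and $\delta\in(0,1]$, let $\Lambda(J,J',\delta)\in\mathbb R^{J'\times J}$ solve

$$
\text{minimize }\|V_J-V_{J'}\Lambda\|_F\quad\text{subject to}\quad\|\Lambda\|\le6,\quad\max_i\|\Lambda_{i*}\|\le6\sqrt\delta. \tag{2.3}
$$

Among the minimizers we take the unique one of least Frobenius norm. It does not depend on the order in which the subjects are listed.

We next define an odd map $F_{J,J'}:\mathbb R^J\to[-\frac16,\frac16]^{J'}$. Put $M=\lceil\log_2n\rceil$, $\delta_m=2^{-10m}$ and $\theta_m=2^{-m}/6$. Let $\Lambda_1=\Lambda(J,J',\delta_1)$, and let $\Lambda_m=\Lambda(J',J',\delta_m)$ for $m\ge2$. Starting from $g_0=g$, clip each entry of $\Lambda_mg_{m-1}$ to $[-\theta_m,\theta_m]$ to obtain $f_m$, and set

$$
g_m=\Lambda_mg_{m-1}-f_m,\qquad F_{J,J'}(g)=\sum_{m=1}^Mf_m. \tag{2.4}
$$

The procedure is as follows.

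1. Assign the subjects of stage $0$ by fair coins, and put $\nu_0=x_{S_0}$.

2. At the end of stage $\ell-1$, draw vectors $g^{(1)},\dots,g^{(n)}\in\mathbb R^{S_{\ell-1}}$ whose entries are independent given the past. Entry $j$ has the absolute value of a standard normal variable and, independently, a positive sign with probability $\frac12+\frac14\nu_{\ell-1,j}$.

3. Draw $|S_\ell|$ independent uniform variables on $(0,1)$. Attach them, in increasing order, to the arrivals of stage $\ell$ as *clocks* $\tau_j$. Define
$$
S_\ell(s)=\{j\in S_\ell:\tau_j\le s\},\qquad w(s)=\frac{\sqrt{2\pi}}n\sum_{r=1}^nF_{S_{\ell-1},S_\ell(s)}(g^{(r)}).
$$
When $j$ arrives, set $x_j=1$ with probability $\frac12$ if $\tau_j\le\frac12$, and with probability $\frac12-\tau_jw_j(\tau_j)$ otherwise.

4. At the end of stage $\ell$, put $\bar w_\ell=2\int_{1/2}^1w(s)\,ds$ and $\nu_\ell=x_{S_\ell}+\bar w_\ell$. Repeat steps 2–4 until $\ell=L$.

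Since $|w_j(s)|\le\sqrt{2\pi}/6$, we have $|\nu_{\ell,j}|\le3/2$, and every allocation probability lies in $[0.08,0.92]$. Each step uses only connections that have been observed. The whole experiment requires $O(n\log n)$ convex programs of the form (2.3).

The vector $\nu_{\ell-1}$ records the imbalance that remains to be cancelled. The map $F$ spreads it over the new subjects with small coefficients, and the biased coins implement those coefficients. The error made in doing so is $\nu_\ell$, which is passed to the next stage.

## 3. Theoretical Properties of the Proposed Design

We first compare $\Psi$ with more familiar quantities. Let $\lambda_k$ and $u_k$ be the eigenvalues and orthonormal eigenvectors of $A$. The spectral measure $\rho_j$ of subject $j$ puts mass $u_k(j)^2$ at $\lambda_k$. The *energy* of subject $j$ is $\mathcal E_j=\int|a|\,\rho_j(da)$ [4]. Define

$$
\Phi(A)=\sum_j\iint\min(a^2,b^2)\,\rho_j(da)\rho_j(db).
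$$

**Theorem 1.** *For every symmetric $A$, and every positive definite $\Omega$ with diagonal entries at most one,*

$$
\frac{\|A\|_F^2}n\le\Phi(A)\le\Psi(A)\le\frac{\pi^2}4\Phi(A),\qquad \Psi(A)\le\sum_j\mathcal E_j^2\le\operatorname{tr}(A\Omega^{-1}A).
$$

Independent fair coins give $\mathbb EI_n^2=\|A\|_F^2=\sum_j\int a^2\rho_j(da)$. Thus $\Phi$ replaces one draw from each spectral measure by the smaller in modulus of two draws. The next theorem shows that our design achieves this reduction.

**Theorem 2.** *There are universal constants $C$ and $\kappa_0$ with the following property. For every symmetric $A$, if the subjects arrive in uniformly random order, the proposed design gives each subject each treatment with probability $1/2$, has accidental bias at most $\kappa_0$ in the sense of (2.2), and satisfies*

$$
\mathbb EI_n^2\le C\,\Psi(A).
$$

**Remark 2 (Comparison with offline design).** For covariate vectors of norm at most one with Gram matrix $K$, and for $\phi\in(0,1]$, the Gram–Schmidt Walk guarantees $\operatorname{Cov}(x)\preceq\Omega^{-1}$ with $\Omega=\phi\mathbf I+(1-\phi)K$ [11]. Its guarantee for $\mathbb EI_n^2$ is therefore $\operatorname{tr}(A\Omega^{-1}A)$. By Theorems 1 and 2, under random arrivals our design matches this up to a constant. This remains true when $\phi$ and the covariates are optimized with knowledge of the whole network.

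For the converse we use the following *sampling model*. The subjects form a uniformly random ordered sample from a population of size at least $2n$. The population has an arbitrary symmetric matrix $B$, fixed or random, and $A$ is the submatrix of the sample. Every infinitely exchangeable network model has this form.

We allow a competing design to know $B$ and the identities of the arrivals. It may also see one arrival ahead, as pairwise designs do. For such a design, the conditioning in (2.2) includes $B$.

**Theorem 3.** *In the sampling model, every sequential design with accidental bias at most $\kappa$ satisfies*

$$
\mathbb EI_n^2+\frac{\mathbb E\|A\|_F^2}n\ \ge\ c\,\kappa^{-5}\,\mathbb E\Psi(A).
$$

For a binary network the additive term is the average degree, which is at most $n$. It is absorbed by the noise term in (2.1), and we obtain the optimal rate.

**Corollary 1.** *Consider the sampling model with a binary network. Let $\sigma_Z,\sigma_\varepsilon>0$ and $\kappa\ge\kappa_0$. The smallest $\operatorname{MSE}(W)$ among sequential designs with accidental bias at most $\kappa$ is of exact order*

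$$
\frac{\mathbb E\Psi(A)}{n^2}+\frac1n,
$$

*and the proposed design attains this order. The constants depend only on $\kappa,\sigma_Z,\sigma_\varepsilon,\mu_0,\mu_1$.*

## 4. Discussion on Unrestricted Designs

Theorem 3 does not cover designs with large accidental bias. The next result covers all sequential designs, including that of [20].

**Theorem 4.** *In the sampling model with a binary network, every sequential design satisfies*

$$
\mathbb EI_n^2+n\ \ge\ \frac{c}{n\log n}\,\mathbb E\Big(\sum_j\mathcal E_j\Big)^2.
$$

Suppose that the energies are comparable, in the sense that $n\,\mathbb E\sum_j\mathcal E_j^2\le K\,\mathbb E(\sum_j\mathcal E_j)^2$. By Theorems 1, 2 and 4, the value of $\mathbb EI_n^2+n$ under our design is then within a factor $O(K\log n)$ of its minimum over all sequential designs.

## 5. Examples

Let $H_j(k)$ be the $k$-th smallest of the numbers $\|a_j-a_i\|^2$, $1\le i\le n$. In (7.1) below, take $z$ to be uniform on the $k$ nearest columns. This gives $\lambda h_j(\lambda)\le H_j(k)+\lambda/k$. By Lemma 4, for any power of two $k_*\le n$,

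$$
\int_0^\infty h_j^2\,d\lambda\le8\Big(\frac{\|a_j\|^2}{k_*}+\sum_{k=1,2,4,\dots,k_*}\frac{H_j(k)}k\Big). \tag{5.1}
$$

**Spatial networks.** Place the subjects on the torus $(\mathbb Z/m)^d$ and join those within Euclidean distance $r$, where $1\le r\le m/4$. Let $D$ be the degree. Shifting a ball shows that $H_j(k)\le C_dD^{1-1/d}k^{1/d}$ for $k\le D$. Under random arrivals our design therefore gives $\mathbb EI_n^2=O(nD^{1-1/d})$ for $d\ge2$, and $O(n\log D)$ for $d=1$. Fair coins give $nD$.

**Networks of bounded VC dimension.** Suppose that the neighborhoods of a binary network have VC dimension at most $d$, where $d\ge2$. By Haussler's packing theorem [10], a family of columns with pairwise Hamming distances above $u\le n$ has at most $C_d(n/u)^d$ members. Assign each column to the nearest member of a maximal such family. If a cell contains at least $k$ columns, then $H_j(k)\le2u$ for all of them. Hence

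$$
\#\{j:H_j(k)>2u\}\le C_dk(n/u)^d.
$$

Integrating over $u$ gives $\sum_jH_j(k)=O(n^{2-1/d}k^{1/d})$, so $\Psi(A)=O(n^{2-1/d})$ by (5.1). Under random arrivals our design has $\operatorname{MSE}(W)=O(n^{-1/d})$. On dense networks of this kind, the error under fair coins does not even tend to zero. The exponent is that of Matoušek's offline discrepancy bound [17].

**The order of arrival matters.** Let $n$ be even and include self loops. Join a uniformly random subset $J$ of the first $n/2$ arrivals to all of the last $n/2$, and add no other edges. A design that sees only the current subnetwork assigns the first half independently of $J$. Thus $\mathbb E(\sum_{j\in J}x_j)^2\ge n/8$, and $\mathbb EI_n^2\ge cn^2$ for large $n$. However, the columns fall into three classes, within which they differ in at most two entries. So (5.1) gives $\Psi(A)=O(n)$, and Theorem 2 cannot hold for arbitrary orders.

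## 6. Conclusion

For subjects sampled at random from a larger network, the quantity $\Psi$ determines the best rate available to a sequential design with bounded accidental bias. One design attains that rate for all binary networks.

Our constants are large, and we make no claim about performance in small samples. In particular, we do not improve the constants of [20] for Erdős–Rényi graphs. Three questions are left open: the optimum for unrestricted designs on heterogeneous networks, the optimum when $n$ is unknown, and whether Theorem 2 can be achieved with bounded accidental bias for every individual order.

## 7. Appendix: Proofs

Write $G=A^2$ and $G_Q=\sum_{j\in Q}a_ja_j^\top$. By symmetry, $G_Q$ is also equal to $A_{Q*}^\top A_{Q*}$. For any matrix $V$ we have the ridge identity

$$
\lambda\big[V^\top V(V^\top V+\lambda)^{-1}\big]_{jj}=\min_z\big\{\|V(e_j-z)\|^2+\lambda\|z\|^2\big\}. \tag{7.1}
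$$

Define

$$
\beta(q)=\int_0^\infty\sum_j\min\big(qh_j,\ h_j^3/q\big)\,d\lambda.
$$

Multiplying $q$ by a constant changes $\beta(q)$ by at most a constant factor. Summing two geometric series gives

$$
\sum_{\ell\in\mathbb Z}\beta(2^{-\ell}q)\le4\Psi(A). \tag{7.2}
$$

The auxiliary lemmas are proved in Section 7.5.

### 7.1 Proof of Theorem 1

The terms $k=l$ in $\Phi=\sum_{j,k,l}\min(\lambda_k^2,\lambda_l^2)u_k(j)^2u_l(j)^2$ contribute at least $\|A\|_F^2/n$.

For $t,t'>0$, the integral $\int_0^\infty\frac t{t+\lambda}\frac{t'}{t'+\lambda}\,d\lambda$ equals $tt'$ divided by the logarithmic mean of $t$ and $t'$. It therefore lies between $\min(t,t')$ and $\sqrt{tt'}$. Since $h_j(\lambda)=\int\frac{a^2}{a^2+\lambda}\rho_j(da)$, we get $\Phi\le\Psi\le\sum_j\mathcal E_j^2$.

Put $P_j(s)=\rho_j(a^2>s)$. Then $\Phi=\sum_j\|P_j\|_{L^2}^2$ and $h_j(\lambda)=\int_0^\infty P_j(\lambda u)(1+u)^{-2}du$. Minkowski's inequality gives $\|h_j\|_{L^2}\le\frac\pi2\|P_j\|_{L^2}$.

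Finally, with $|A|=G^{1/2}$, the Cauchy–Schwarz inequality gives $\mathcal E_j^2=|A|_{jj}^2\le(|A|\Omega^{-1}|A|)_{jj}\,\Omega_{jj}$. Summing over $j$ finishes the proof. ∎

### 7.2 Proof of Theorem 2

Reversing the signs of all assignments and all vectors $g^{(r)}$ preserves the law of the procedure, because $F$ is odd. This proves the first assertion.

Let $\mathcal H_{-1}=\sigma(\mathcal S)$. For $\ell\ge0$, let $\mathcal H_\ell$ be generated by $\mathcal S$ and all clocks, assignments and vectors $g^{(r)}$ produced up to the end of stage $\ell$. Because the order is uniform, the clocks of stage $\ell$ are independent uniform variables given $\mathcal H_{\ell-1}$.

**1. The vectors $g^{(r)}$ are Gaussian.** We claim that

$$
\mathbb E\Big[\prod_{j\in Q}\nu_{\ell,j}\ \Big|\ \mathcal H_{\ell-1}\Big]=0\qquad\text{for every nonempty }Q\subseteq S_\ell. \tag{7.3}
$$

This is clear for $\ell=0$. For $\ell\ge1$, condition on $\mathcal H_{\ell-1}$ and run time backwards from $s=1$. Each member of $S_\ell(s)$ leaves this set at rate $1/s$. The vector $w(s)$ is a function of the set $S_\ell(s)$ and vanishes outside it, so it is predictable in reverse time. Consequently, as $u$ decreases from $1$ to $1/2$,

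$$
N_j(u)=2\int_u^1w_j(s)\,ds-2\tau_jw_j(\tau_j)\mathbf 1\{\tau_j>u\}
$$

is a bounded martingale of finite variation that starts at zero. No two of these martingales jump together, so every product of distinct ones is a martingale. Given the clocks, the variables $\nu_{\ell,j}$ are independent with means $N_j(1/2)$. This proves (7.3).

It follows that every nonempty product of the signs of a vector $g^{(r)}$ drawn from $\nu_\ell$ has conditional mean zero. These signs are therefore uniform. Hence each such $g^{(r)}$ is standard Gaussian given $\mathcal H_{\ell-1}$ and the clocks of stage $\ell+1$.

Moreover, given $\nu_\ell$ and the past, the vector $\nu_\ell-\frac{\sqrt{2\pi}}n\sum_rg^{(r)}$ has independent centered entries with variances at most $2\pi/n$.

**2. Decomposition of the assignment.** Put $d_\ell=\nu_{\ell-1}-\bar w_\ell$ for $1\le\ell\le L$, and $d_{L+1}=\nu_L$. Then $x=\sum_{\ell=1}^{L+1}d_\ell$.

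The vector $d_\ell$ is $\mathcal H_\ell$-measurable. By Step 1 and the oddness of $F$, we have $\mathbb E[d_\ell\mid\mathcal H_{\ell-2}]=0$. Separating even and odd $\ell$ gives, for any matrix $H$ determined by $\mathcal S$,

$$
\mathbb E\big[\|Hx\|^2\mid\mathcal S\big]\le2\sum_\ell\mathbb E\big[\|Hd_\ell\|^2\mid\mathcal S\big]. \tag{7.4}
$$

For $\ell\le L$,

$$
d_\ell=\Big(\nu_{\ell-1}-\frac{\sqrt{2\pi}}n\sum_rg^{(r)}\Big)+\frac{2\sqrt{2\pi}}n\sum_r\int_{1/2}^1\big\{g^{(r)}-F_{S_{\ell-1},S_\ell(s)}(g^{(r)})\big\}\,ds. \tag{7.5}
$$

**3. Accidental bias.** By Step 1, Jensen's inequality and Lemma 3, we have $\mathbb E[d_\ell d_\ell^\top\mid\mathcal S]\preceq C\mathbf I$. The vector $d_\ell$ is supported on $S_{\ell-1}\cup S_\ell$. Applying (7.4) with $H=u^\top$ proves (2.2) with a universal $\kappa_0$.

**4. The observed rows.** Fix $\ell\le L$ and $s\in[\frac12,1]$. Let $R_m$ be the optimal value of (2.3) for the matrix $\Lambda_m$ used in $F_{S_{\ell-1},S_\ell(s)}$.

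A *$\delta$-thinning* of a set retains each element independently with probability $\delta$. A $\delta_m$-thinning of $S_{\ell-1}$ or of $S_\ell(s)$ has the law considered in Lemma 1. Its rate is of order $2^{-\ell}\delta_m$, and the ratio of the first rate to the second is at most $12$.

Consider two thinnings $Q,Q'$ with rates $q\le12q'$. Then

$$
G_Q-36G_{Q'}\preceq\big(G_Q-\tfrac32qG\big)+36\big(\tfrac12q'G-G_{Q'}\big).
$$

Discarding rows can only decrease the objective in (2.3). Lemmas 1(a) and 2 therefore give

$$
\mathbb ER_m^2\le C\delta_m^{-1}\beta(2^{-\ell}\delta_m).
$$

By (7.5), Step 1 and Lemma 3,

$$
\mathbb E\|Vd_\ell\|^2\le\frac Cn\,\mathbb E\|A_{S_{\ell-1}\cup S_\ell}\|_F^2+C\sum_m\frac{\omega_m}{\delta_m}\,\beta(2^{-\ell}\delta_m),\qquad\text{where }\sum_m\frac{\omega_m}{\delta_m}\le C.
$$

The last stage has one subject, so $\mathbb E\|Vd_{L+1}\|^2\le C\|A\|_F^2/n$. Now sum over $\ell$, and use (7.2), (7.4) and Theorem 1. We obtain $\mathbb E\|Vx\|^2\le C\Psi(A)$.

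**5. The remaining rows.** Since $|S_0|>n/2$, Lemma 1(b) gives $G\preceq4G_{S_0}+E$. Here $E\succeq0$ is determined by $S_0$, and $\mathbb E\operatorname{tr}E\le4\Psi(A)$. Since $x^\top G_{S_0}x=\|Vx\|^2$, Steps 3 and 4 yield

$$
\mathbb E\|Ax\|^2\le4\,\mathbb E\|Vx\|^2+\kappa_0\,\mathbb E\operatorname{tr}E\le C\Psi(A).\qquad∎
$$

### 7.3 Proof of Theorem 3

Necessarily $\kappa\ge1$. Put $\epsilon=c_0/\kappa^2$, where $c_0\le1/8$ is a small universal constant. If $\epsilon n<8$, the theorem follows from $\Psi(A)\le\|A\|_F^2$. Otherwise choose a power of two $p\in(\epsilon n/2,\epsilon n]$, and let $N=n+p$.

Extend the sample by $p$ random subjects that the design never sees. Condition on the population matrix and on the set of these $N$ subjects. Given the enrolled set, the added subjects are independent of the assignments, so (2.2) is preserved. We may thus assume that $B$ is a fixed $N\times N$ matrix.

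In this proof, $G$, $G_Q$, $h_j$, $\rho_j$ and $\Psi$ refer to $B$, and $x\in\mathbb R^N$ vanishes outside the sample. Write

$$
h_j^Q(\lambda)=[G_Q(G_Q+\lambda)^{-1}]_{jj},\qquad\mathcal R=\mathbb EI_n^2+\|B\|_F^2/N.
$$

Since $\|B\|_F^2/N\le C\,\mathbb E\|A\|_F^2/n$, it suffices to prove $\mathbb E\Psi(A)\le C\kappa^5\mathcal R$.

**1. Late arrivals must be cancelled by later ones.** Let $\pi_t$ be the $t$-th arrival. Let $R$ be the set of the first $n-p+1$ arrivals, which is a union of stages, and put $V=B_{R*}$. We condition on $R$ throughout this step. Note that $|R^c|=2p-1$.

Let $\mathbb E_t$ denote conditional expectation given the design's random seed and $\pi_1,\dots,\pi_{\min(t,n)}$. Put

$$
D_t=\mathbb E_{t+1}x-\mathbb E_{t-1}x,\qquad\zeta_{t,j}=x_j\mathbf 1\{\pi_t=j\}.
$$

The variable $\zeta_{t,j}$ is known at time $t+1$. Also, $\mathbb E_{t-1}|\zeta_{t,j}|\le1/p$.

For $k=1,2,4,\dots,p/4$, let $\mathcal T_k$ be the set of positions in the stage of size $k$, and put $\alpha_k=k/|R^c|$. For $j\notin R$, define $z_j^k$ and $r_j^k$ by

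$$
e_j-z_j^k=\frac1{\alpha_k}\sum_{t\in\mathcal T_k}\mathbb E[\zeta_{t,j}D_t],\qquad r_j^k=\|V(e_j-z_j^k)\|^2.
$$

The probability that $j$ arrives in this stage is $\alpha_k$. Jensen's inequality and the orthogonality of martingale increments give

$$
\sum_k\alpha_k\sum_{j\notin R}r_j^k\le\sum_k\sum_{t\in\mathcal T_k}\mathbb E\|VD_t\|^2\le2\,\mathbb E\|Vx\|^2\le2\,\mathbb EI_n^2. \tag{7.6}
$$

Let $y$ be the restriction of $x$ to the last $4k-1$ arrivals. For $t\in\mathcal T_k$, the vector $x-y$ is known at time $t-1$. Hence

$$
e_j-z_j^k=\frac1{\alpha_k}\sum_{t\in\mathcal T_k}\mathbb E\big[\zeta_{t,j}(y-\mathbb E_{t-1}y)\big]. \tag{7.7}
$$

In particular, $z_j^k$ is supported on $R^c$. For a unit vector $u$, it follows that

$$
|u^\top z_j^k|\le\mathbb E\big[\,|u^\top y-u_jy_j|\ \big|\ j\text{ arrives in }\mathcal T_k\big]+2\,\mathbb E|u^\top y|.
$$

The support of $y$ and the conditioning event are determined by $\mathcal S$. In both expectations, a given subject lies in the relevant support with probability at most $4\alpha_k$. By (2.2), each expectation is at most $\sqrt{4\kappa\alpha_k}$. Thus $\|z_j^k\|^2\le36\kappa\alpha_k$.

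By (7.1), $\lambda h_j^R(\lambda)\le r_j^k+36\kappa\lambda\alpha_k$ and $\lambda h_j^R(\lambda)\le\|Be_j\|^2$. Apply Lemma 4 and (7.6), and then average over $R$. We obtain

$$
\mathbb E\sum_{j\notin R}\int_0^\infty(h_j^R)^2\,d\lambda\le C\kappa\mathcal R.
$$

Let $Q$ be a uniformly random set of size $|R|+1$. Counting pairs $(R,j)$ with $Q=R\cup\{j\}$ turns this into

$$
\mathbb E\sum_{j\in Q}\int_0^\infty\big(h_j^{Q\setminus j}\big)^2d\lambda\le\frac{C\kappa}\epsilon\,\mathcal R. \tag{7.8}
$$

**2. Restoring the missing rows.** Let $Q$ be any set of size $qN$ with $q\ge3/4$. Let $Y_\lambda$ be as in Lemma 1, and put

$$
U=\begin{pmatrix}\sqrt\lambda\,\mathbf I\\ q^{-1/2}B_{Q*}\end{pmatrix}(G+\lambda)^{-1/2}.
$$

Then $U^\top U=\mathbf I+Y_\lambda$. So the orthogonal projection $\Pi$ onto the range of $U$ satisfies $\|\Pi-UU^\top\|_F=\|Y_\lambda\|_F$.

Each $j\in Q$ indexes two rows of $U$. The corresponding block of $UU^\top$ is

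$$
\begin{pmatrix}1-h_j&\gamma_j/\sqrt q\\ \gamma_j/\sqrt q&h_j/q\end{pmatrix},\qquad\gamma_j=\big[\sqrt\lambda\,B(G+\lambda)^{-1}\big]_{jj}.
$$

Let $\eta_j$ be the Frobenius norm of the same block of $\Pi-UU^\top$. Then $\sum_{j\in Q}\eta_j^2\le\|Y_\lambda\|_F^2$. We also define $\tilde h_j=h_j-\gamma_j^2/(1-h_j)$. Direct expansion shows that

$$
(1-h_j)\tilde h_j=\frac12\iint\frac{\lambda(a-b)^2}{(a^2+\lambda)(b^2+\lambda)}\,\rho_j(da)\rho_j(db)\ge0. \tag{7.9}
$$

By (7.1), $h_j^{Q\setminus j}(q\lambda)$ is the squared distance from the line $\{(e_j,te_j):t\in\mathbb R\}$ to the range of $U$. Therefore

$$
h_j^{Q\setminus j}(q\lambda)\ge\inf_t\Big\{h_j-\frac{2t\gamma_j}{\sqrt q}+t^2\Big(1-\frac{h_j}q\Big)-\eta_j(1+t^2)\Big\}.
$$

If $h_j\le1/2$ and $\eta_j\le1/6$, the infimum equals $h_j-\eta_j-\gamma_j^2/(q-h_j-q\eta_j)$, and the denominator is at least $1/8$. Since $\gamma_j^2\le h_j$, we conclude that

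$$
\tilde h_j(\lambda)\le h_j^{Q\setminus j}(q\lambda)+C\{(1-q)h_j(\lambda)+\eta_j\}\qquad\text{whenever }h_j(\lambda)\le\tfrac12.
$$

This inequality is trivial when $\eta_j>1/6$. For the set $Q$ in (7.8) we have $1-q\le2\epsilon$. Squaring, summing over $j\in Q$, integrating and applying Lemma 1(b) gives

$$
\sum_j\int_{\{h_j\le1/2\}}\tilde h_j^2\,d\lambda\le\frac{C\kappa}\epsilon\,\mathcal R+C\epsilon\Psi. \tag{7.10}
$$

We record a second consequence. The lower right block of $\Pi$ is $H(H+q\lambda)^{-1}$, where $H=B_{Q*}B_{Q*}^\top\succeq B_{QQ}^2$. By operator monotonicity, the leverage score of $j$ in $B_{QQ}$ at level $q\lambda$ is at most $h_j/q+\eta_j$. Taking $Q$ to be the enrolled set and using Lemma 1(b), we get

$$
\mathbb E\Psi(A)\le C\Psi. \tag{7.11}
$$

**3. Restoring a subject's own row.** Let $\Xi=\mathbb Exx^\top$. Then $\Xi\preceq\kappa\mathbf I$ and $\Xi_{jj}=n/N\ge1/2$. Put $s_j=4\|B\Xi e_j\|$. Lemma 1(b) for the enrolled set, together with (2.2), gives

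$$
\sum_js_j^2\le16\kappa\operatorname{tr}(G\Xi)\le C\kappa\mathcal R+C\kappa^2\epsilon\Psi. \tag{7.12}
$$

The component of $\Xi e_j$ in the eigenspaces of $B$ with eigenvalues outside $[-s_j,s_j]$ has norm at most $1/4$. Also $\|\Xi e_j\|^2\le\kappa$. Hence

$$
\tfrac12\le e_j^\top\Xi e_j\le\sqrt{\kappa\rho_j([-s_j,s_j])}+\tfrac14,
$$

so $\rho_j([-s_j,s_j])\ge1/(16\kappa)$.

For $\lambda\ge s_j^2$, restrict (7.9) to $|b|\le s_j$, $|a|>2s_j$ and to the symmetric region. This gives

$$
\tilde h_j(\lambda)\ge\frac1{128\kappa}\Big(h_j(\lambda)-\frac{4s_j^2}\lambda\Big).
$$

The function $h_j$ is nonincreasing and $\lambda h_j$ is nondecreasing. So if $h_j(\lambda_0)=1/2$, then $\int_{\lambda_0}^\infty h_j^2\,d\lambda\ge\lambda_0/4$. In all cases,

$$
\int_0^\infty h_j^2\,d\lambda\le5\int_{\{h_j\le1/2\}}h_j^2\,d\lambda\le C\kappa^2\int_{\{h_j\le1/2\}}\tilde h_j^2\,d\lambda+Cs_j^2.
$$

Summing over $j$ and using (7.10) and (7.12), we obtain

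$$
\Psi\le C\kappa^3\epsilon^{-1}\mathcal R+C\kappa^2\epsilon\Psi.
$$

For small enough $c_0$, the last term is at most $\Psi/2$. Thus $\Psi\le C\kappa^5\mathcal R$, and (7.11) completes the proof. ∎

### 7.4 Proof of Theorem 4

We may assume $n\ge8$. Use the construction in Section 7.3 with $p=2^L$. Relations (7.6) and (7.7) do not involve accidental bias. We claim that, for every design and conditionally on $R$,

$$
\sum_{j\notin R}\|z_j^k\|^2\le Ck. \tag{7.13}
$$

Put $\xi_{t,j}=\zeta_{t,j}-\mathbb E_{t-1}\zeta_{t,j}$. By (7.7),

$$
(e_j-z_j^k)_i=\frac1{\alpha_k}\sum_{t\in\mathcal T_k}\sum_s\mathbb E[\xi_{t,j}\zeta_{s,i}],
$$

where $s$ runs over the last $4k-1$ positions. The terms with $s\le t-2$ vanish. The terms with $|s-t|\le1$ contribute $\mathbf 1\{i=j\}+O(1/p)$ in total, so their error matrix has Frobenius norm $O(1)$.

For the remaining terms, fix $i$ and a unit vector $u$. Let $\chi_s=\sum_{t\in\mathcal T_k,\,t\le s-2}\sum_ju_j\xi_{t,j}$. This variable is known at time $s-1$. Its summands in $t$ are orthogonal at lags of two or more, so $\mathbb E\chi_s^2\le2\alpha_k$. Hence

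$$
\frac1{\alpha_k}\sum_s|\mathbb E[\chi_s\zeta_{s,i}]|\le\frac{4k}{\alpha_kp}\sqrt{2\alpha_k}\le C\sqrt{\alpha_k}.
$$

This bounds the norm of each of the $|R^c|$ rows of the remaining error matrix, and proves (7.13).

Let $s_1\ge s_2\ge\cdots$ be the singular values of the block $B_{RR^c}$. Put $\bar h(\lambda)=|R^c|^{-1}\sum_is_i^2/(s_i^2+\lambda)$. Applying (7.1) to this block and using (7.13) gives

$$
\lambda\bar h(\lambda)\le|R^c|^{-1}\sum_{j\notin R}r_j^k+C\lambda\alpha_k.
$$

Also $|R^c|\,\bar h(\lambda)\ge\frac12\#\{i:s_i^2>\lambda\}$. Lemma 4 and (7.6) therefore give $\mathbb E\sum_iis_i^2\le Cn(\mathbb EI_n^2+n)$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\|B_{RR^c}\|_*^2\le Cn\log n\,(\mathbb EI_n^2+n).
$$

The expectation of $B_{RR^c}$, padded with zeros, is a multiple of the off-diagonal part of $B$. The multiplier is bounded below by a universal constant. Hence

$$
\sum_j\mathcal E_j=\|A\|_*\le\|B\|_*\le C\,\mathbb E\|B_{RR^c}\|_*+N,
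$$

and the theorem follows. ∎

### 7.5 Auxiliary Lemmas

**Lemma 1 (Sampling).** *Let $Q$ be a $\delta$-thinning of a uniformly random set of $k$ subjects. Call $q=k\delta/n$ its rate, and put*

$$
Y_\lambda=(G+\lambda)^{-1/2}(G_Q/q-G)(G+\lambda)^{-1/2}.
$$

*(a) We have $\mathbb E\operatorname{tr}(G_Q-\frac32qG)_++\mathbb E\operatorname{tr}(\frac12qG-G_Q)_+\le C\beta(q)$.*

*(b) If $\delta=1$, then*

$$
\int_0^\infty\mathbb E\|Y_\lambda\|_F^2\,d\lambda\le\frac{1-q}q\Psi(A),\qquad\mathbb E\operatorname{tr}\Big(G-\frac2qG_Q\Big)_+\le4\,\frac{1-q}q\Psi(A).
$$

*Proof.* For symmetric $H$, let $n(H;t)$ be the number of eigenvalues above $t$. Then $\operatorname{tr}H_+=\int_0^\infty n(H;\lambda)\,d\lambda$. Sylvester's law of inertia gives the Birman–Schwinger identity

$$
\operatorname{tr}\big(\pm2(G_Q/q-G)-G\big)_+=\int_0^\infty n(\pm Y_\lambda;\tfrac12)\,d\lambda. \tag{7.14}
$$

Put $b_j=(G+\lambda)^{-1/2}a_j$. Then $\|b_j\|^2=h_j$ and $\sum_jb_jb_j^\top\preceq\mathbf I$.

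For (b), the indicators of $Q$ have variance $q(1-q)$ and nonpositive covariances. Hence $\mathbb E\|Y_\lambda\|_F^2\le\frac{1-q}q\sum_jh_j^2$. Now use (7.14) and $n(-Y_\lambda;\frac12)\le4\|Y_\lambda\|_F^2$.

For (a), the function $\operatorname{tr}(\cdot)_+$ is convex. The expectation of a convex function of a sample sum can only increase when we sample with replacement (Hoeffding's comparison; see [8] for matrices). We may therefore take

$$
Y_\lambda=\sum_{t\le k}(\Gamma_t-\mathbb E\Gamma_t),
$$

where the $\Gamma_t$ are independent, equal to $b_jb_j^\top/q$ with probability $q/k$ for each $j$, and zero otherwise.

Split $Y_\lambda=Y'+Y''$ according to whether $h_j>q$ or $h_j\le q$. Then $\mathbb E\|Y'\|_*\le2\sum_{h_j>q}h_j$. Expand the fourth power of $Y''$, and use $\operatorname{tr}(HKHK)\le\operatorname{tr}(H^2K^2)$ for symmetric $H,K$. With sums restricted to $h_j\le q$, this gives

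$$
\mathbb E\operatorname{tr}(Y'')^4\le\frac{16}{q^3}\sum_jh_j^4+\frac3{q^2}\sum_{i,j}h_ih_j(b_i^\top b_j)^2\le\frac{19}{q^2}\sum_jh_j^3.
$$

The last step uses $2h_ih_j\le h_i^2+h_j^2$ and $\sum_j(b_i^\top b_j)^2\le h_i$. By Weyl's inequality,

$$
n(\pm Y_\lambda;\tfrac12)\le4\|Y'\|_*+256\operatorname{tr}(Y'')^4.
$$

Substituting into (7.14) and multiplying by $q/2$ proves (a). ∎

**Lemma 2 (Transfer).** *Fix sets $J,J'$, not necessarily disjoint, and let $Q,Q'$ be independent $\delta$-thinnings of them. There is a matrix $\Lambda$ satisfying the constraints in (2.3) such that*

$$
\|A_J-A_{J'}\Lambda\|_F^2\le\delta^{-1}\,\mathbb E\operatorname{tr}(G_Q-36G_{Q'})_+.
$$

*Proof.* Let $E=(G_Q-36G_{Q'})_+$, so that $A_QA_Q^\top\preceq36A_{Q'}A_{Q'}^\top+E$. By Douglas's factorization lemma [7], $A_Q$ is the block matrix $(6A_{Q'},\,E^{1/2})$ multiplied on the right by a contraction. Thus some $O$ with $\|O\|\le6$ satisfies $\|A_Q-A_{Q'}O\|_F^2\le\operatorname{tr}E$.

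Pad $O$ with zeros and put $\Lambda=\delta^{-1}\mathbb EO$. For unit vectors $u$ and $v$,

$$
|u^\top\Lambda v|\le6\delta^{-1}\mathbb E\big[\|u_{Q'}\|\,\|v_Q\|\big]\le6,\qquad|(\Lambda v)_i|=\big|\mathbb E[(Ov)_i\mid i\in Q']\big|\le6\sqrt\delta.
$$

Finally, $a_j-A_{J'}\Lambda e_j=\mathbb E[a_j-A_{Q'}Oe_j\mid j\in Q]$. Apply Jensen's inequality and sum over $j$. ∎

**Lemma 3 (Truncation).** *Let $g$ be standard Gaussian in $\mathbb R^J$, and put $\Delta=g-F_{J,J'}(g)$. Let $R_m$ be the optimal value of (2.3) for $\Lambda_m$. Then $\mathbb E\Delta\Delta^\top\preceq C\mathbf I$ and*

$$
\mathbb E\|V\Delta\|^2\le\sum_{m=1}^M\omega_mR_m^2+\frac Cn\|V_{J'}\|_F^2,
$$

*where the $\omega_m$ are universal constants with $\sum_m\omega_m/\delta_m<\infty$.*

*Proof.* The vectors $\Lambda_mg_{m-1}$ and $g_m$ are odd $6^m$-Lipschitz functions of $g$. Each coordinate of $\Lambda_mg_{m-1}$ is $6^m\sqrt{\delta_m}$-Lipschitz. By Gaussian concentration, such a coordinate reaches $\theta_m$ in absolute value with probability at most

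$$
\varrho_m=2\exp(-7^m/72).
$$

The coordinates that stay below $\theta_m$ contribute nothing to the gradient of $u^\top g_m$. The Gaussian Poincaré inequality therefore gives

$$
\mathbb E(u^\top g_m)^2\le36^m\varrho_m\|u\|^2.
$$

This also holds for $m=0$, with $\varrho_0=1$. By (2.4),

$$
\Delta=\sum_{m=1}^M(g_{m-1}-\Lambda_mg_{m-1})+g_M.
$$

The covariance bound follows from the triangle inequality in $L^2$.

For the second bound, note that $\mathbb E\|V(g_{m-1}-\Lambda_mg_{m-1})\|^2\le36^{m-1}\varrho_{m-1}R_m^2$ and $36^M\varrho_M\le C/n$. The Cauchy–Schwarz inequality gives the claim with $\omega_m=2^{m+1}36^{m-1}\varrho_{m-1}$. The series $\sum_m\omega_m/\delta_m$ converges because $\varrho_m$ decays doubly exponentially. ∎

**Lemma 4 (Integration).** *Let $h:(0,\infty)\to[0,1]$ be measurable and let $b>0$. Let $\mathcal A$ be a finite geometric progression with ratio two, smallest term $\alpha_*$, and largest term at least $1/(4b)$. Suppose that $\lambda h(\lambda)\le r_*$ and $\lambda h(\lambda)\le r_\alpha+b\lambda\alpha$ for all $\lambda>0$ and $\alpha\in\mathcal A$. Then*

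$$
\int_0^\infty h^2\,d\lambda\le8b\Big(\alpha_*r_*+\sum_{\alpha\in\mathcal A}\alpha r_\alpha\Big).
$$

*Proof.* Write $\int h^2\,d\lambda=\int_0^12u\,|\{h>u\}|\,du$. For $u\le2b\alpha_*$, use $|\{h>u\}|\le r_*/u$. For $2b\alpha<u\le4b\alpha$, use $|\{h>u\}|\le2r_\alpha/u$. These ranges cover $(0,1]$. ∎
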